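# Interference Pricing by Multiple Macrocells: Throughput Collapse in Large Planar Femtocell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg model of Kang, Zhang and Motani, one macrocell base station (MBS) sells its interference margin to femtocell users. This paper asks what happens when $M$ revenue-maximizing MBSs do so independently, and each user pays every MBS that hears it. The main result concerns planar networks with bounded user density, evenly spread MBSs, bounded user parameters, margins bounded below, path-loss exponent $\alpha>2$ and a large hearing radius $\rho$. Suppose that each MBS posts a *uniform price* and that interference between femtocells is neglected. Then, in every pure equilibrium, each disc of radius $\rho$ contains only a bounded number of transmitting users, each with SINR $O(\rho^{-2})$, however large the margins are. The sum-rate is thus $O(M/\rho^4)$, and this order is attained. If every MBS hears every user, the entire network serves a bounded number of users at total rate $O(1/M)$. This last statement remains true under power-law interference between femtocells of any fixed strength. For arbitrary gains, again without interference between femtocells, we also solve the game with *non-uniform prices* and give an asymptotically sharp revenue bound for uniform prices that covers mixed equilibria.

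**Keywords:** femtocell networks, interference pricing, multi-leader Stackelberg game, complementary monopoly, spectrum sharing.

## I. Introduction

Femtocells that reuse the band of a macrocell improve indoor coverage, but their uplink transmissions disturb the **macrocell base station** (MBS). One way to manage this conflict is to sell the right to interfere. In [1], Kang, Zhang and Motani let an MBS charge for received interference, subject to a maximum tolerable level. Neglecting interference between femtocells, they found the revenue-maximizing prices. They also showed that the revenue-maximizing uniform price maximizes the femtocell sum-rate. In [2], the approach was developed for mutually interfering device-to-device links under one base station. In [3], several cells were allowed, with each link charged by its own cell. In [4], several primary users competed as alternative suppliers of spectrum, and in [5], a multi-leader interference pricing game was formulated for LTE operators in unlicensed bands.

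A femtocell user, however, disturbs more than one MBS, and each of them has a margin to protect and a reason to charge. *Does the scheme of [1] still work when the neighboring macrocells adopt it too?*

The user needs permission from every MBS that hears it, so the MBSs sell complementary goods. Cournot [6] showed that independent sellers of complements overcharge, an effect now called the tragedy of the anticommons [7]. In [8], the resulting loss in network markets was studied in terms of the number of monopolies. In [9], a single-source single-sink market with $M$ monopolies and log-concave inverse demand was shown to have an equilibrium within a factor $1+M$ of optimal. In [10] and [11], the best and worst equilibria were studied for pairwise complements on graphs and for two sellers.

These works give worst-case bounds for bundles containing one unit of each good. In a radio network, the quantities in a bundle are set by path loss and differ by many orders of magnitude. One might expect this to protect uniform pricing, since a price suited to nearby users costs distant users almost nothing. We show that it does not. An MBS can give up its nearby users and raise its price until the far more numerous distant users pay. The resulting collapse occurs in every network of a broad planar class and in every pure equilibrium, including the best one. We know of no earlier result of this kind.

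The contributions of this paper are as follows. The first three neglect interference between femtocells.

- For non-uniform pricing, we characterize all equilibria in which no user is charged more than is needed to silence it. In every pure equilibrium, a user heard by $d\ge2$ MBSs has signal-to-interference-plus-noise ratio (SINR) at most $1/(d-1)$.
- For uniform pricing with arbitrary gains, we bound the revenue of every pure, mixed or correlated equilibrium. The bound is asymptotically sharp, including its constant.
- For uniform pricing in the planar networks of Definition 2.1 with large hearing radius $\rho$, we prove our main result. In every pure equilibrium, each disc of radius $\rho$ contains a bounded number of transmitting users. With $\Theta(M)$ users, the sum-rate per macrocell is $O(\rho^{-4})$, whereas non-uniform pricing attains $\Theta(\rho^{-2})$ and coordination attains a constant. This reverses the ranking of the two schemes in [1].
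- When every MBS hears every user, the main result extends to power-law interference between femtocells. The non-uniform SINR bound extends to any interference that leaves the users' equilibrium unique.

Section II gives the system model and Section III the game. Sections IV and V treat sparse and dense deployments. Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model

There are $M$ MBSs and $N$ femtocells on one band, with one scheduled user per femtocell. User $i$ transmits with power $p_i$. Its power gain to the receiver of femtocell $j$ is $h_{j,i}$, with $h_{i,i}>0$, and its gain to MBS $k$ is $g_{k,i}\ge0$. MBS $k$ *hears* user $i$ if $g_{k,i}>0$. Let $\mathcal N_k$ be the set of users heard by MBS $k$, and let $d_i\ge1$ be the number of MBSs that hear user $i$.

The SINR of user $i$ and the interference at MBS $k$ are

$$\gamma_i=\frac{h_{i,i}p_i}{\sigma^2+\sum_{j\ne i}h_{i,j}p_j},\qquad I_k=\sum_i g_{k,i}p_i .$$

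MBS $k$ has a margin $Q_k>0$ and requires $I_k\le Q_k$. User $i$ values rate at $\lambda_i>0$ per nat, and the (weighted) sum-rate is $W=\sum_i\lambda_i\log(1+\gamma_i)$. A user is *active* if $p_i>0$. As in [1], the *sparsely deployed scenario* has $h_{i,j}=0$ for $i\ne j$, while the *densely deployed scenario* keeps these gains.

For the geometric results, MBSs and femtocells are points in the plane. Their distance is written $r(\cdot,\cdot)$, and $w(r)=(1+r)^{-\alpha}$.

**Definition 2.1.** Fix $K\ge1$ and $\alpha>2$. A network is *planar with hearing radius* $\rho\ge1$ if the following hold.

- (P1) Every disc of radius 1 contains at most $K$ users and at most $K$ MBSs.
- (P2) For $1\le r\le\rho$, every user has at least $r^2/K$ MBSs within distance $r$.
- (P3) If $r(k,i)\le\rho$, then $g_{k,i}/w(r(k,i))\in[1/K,K]$. Otherwise $g_{k,i}=0$.
- (P4) All $\lambda_i$ and $h_{i,i}/\sigma^2$ lie in $[1/K,K]$, and all $Q_k\ge1/K$.

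Square and hexagonal layouts with boundedly many femtocells per macrocell and bounded shadowing are examples. There is no upper bound on the margins. If every MBS hears every user, then (P1) and (P2) give $M=\Theta(\rho^2)$.

**Notation:** Logarithms are natural, and $x^+=\max(x,0)$. For planar networks, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K$, $\alpha$ and the parameter $A$ of Definition 4.1.

## III. Problem Formulation

### A. Stackelberg Game Formulation

The MBSs move first and simultaneously. MBS $k$ quotes user $i\in\mathcal N_k$ a price $\mu_{k,i}\ge0$ per unit of received interference. Under *uniform pricing*, $\mu_{k,i}=\mu_k$ for all $i$. Under *non-uniform pricing*, the prices are unrestricted. The users and the MBSs solve the following problems.

**Problem 3.1 (user $i$):**
$$\max_{p_i\ge0}\ \lambda_i\log(1+\gamma_i)-\sum_k\mu_{k,i}g_{k,i}p_i .$$

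**Problem 3.2 (MBS $k$):**
$$\max_{(\mu_{k,i})_i}\ R_k=\sum_i\mu_{k,i}g_{k,i}p_i\quad\text{s.t.}\quad I_k\le Q_k .$$

In Problem 3.2, the other MBSs' prices are fixed and the powers form a Nash equilibrium of the users' game. For $M=1$, this is the game of [1].

Define

$$\theta_{k,i}=\frac{\lambda_ih_{i,i}}{g_{k,i}\sigma^2},\qquad z_i=\sum_{k:\,i\in\mathcal N_k}\frac{\mu_{k,i}}{\theta_{k,i}},\qquad f(z)=\Big(\frac1z-1\Big)^+ .$$

The *choke price* $\theta_{k,i}$ is the price at which MBS $k$ alone would silence user $i$. We call $z_i$ the *load* of user $i$. Zero load leads to unbounded power and counts as a violation of the margin. For $z_i>0$, the solution of Problem 3.1 is

$$p_i=\Big(\frac{\sigma^2}{h_{i,i}}\Big(\frac1{z_i}-1\Big)-\sum_{j\ne i}\frac{h_{i,j}}{h_{i,i}}p_j\Big)^+. \tag{1}$$

### B. Stackelberg Equilibrium

By Brouwer's theorem, (1) has a solution. If there are several, we fix an arbitrary rule that selects one for each price profile.

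**Definition 3.1.** A price profile is a (pure) **Stackelberg equilibrium** (SE) if each MBS's prices solve Problem 3.2.

If all $d_i\ge2$, prohibitive prices form an SE in which nobody transmits. The question is therefore how good the *best* SE can be.

## IV. Sparsely Deployed Scenario

In this scenario, (1) gives

$$\gamma_i=f(z_i),\qquad I_k=\sum_{i\in\mathcal N_k}\frac{\lambda_if(z_i)}{\theta_{k,i}},\qquad \sum_kR_k=\sum_i\lambda_iy_i, \tag{2}$$

where $y_i=(1-z_i)^+=\gamma_i/(1+\gamma_i)$. Thus user $i$ pays $\lambda_iy_i$ in total.

### A. Non-Uniform Pricing

Call an SE *regular* if $z_i\le1$ for all $i$, so that no user is charged more than is needed to silence it. Regular SEs are described by a single optimization problem.

**Problem 4.1:**
$$\max_{\boldsymbol\gamma\ge0}\ \sum_i\lambda_i\Big(\frac{d_i\gamma_i}{1+\gamma_i}-(d_i-1)\log(1+\gamma_i)\Big)\quad\text{s.t.}\quad\sum_{i\in\mathcal N_k}\frac{\lambda_i\gamma_i}{\theta_{k,i}}\le Q_k\ \ \forall k .$$

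**Theorem 4.1.** *Under non-uniform pricing, every SE satisfies $\gamma_i\le1/(d_i-1)$ whenever $d_i\ge2$. A regular SE exists, and the SINR vector of every regular SE is the unique solution of Problem 4.1.*

*Proof:* See Part A of the Appendix. ∎

*Remark:* The SINR bound does not depend on the gains or the margins. This part is Cournot's effect: with one user and slack margins, the game is Tullock's lottery contest [12]. Problem 4.1 is analogous to the description of a Cournot equilibrium as the maximizer of a combination of profit and welfare [13].

### B. Uniform Pricing

Let $I_k(t)$ be the interference at MBS $k$ when it alone changes its price to $t$. This function is continuous and nonincreasing, so a surcharge never violates the margin. By (2), a surcharge $t>0$ earns

$$(\mu_k+t)\,I_k(\mu_k+t)\ \ge\ \sum_{i\in\mathcal N_k}\lambda_i\frac{t}{\theta_{k,i}}\,f\Big(z_i+\frac t{\theta_{k,i}}\Big). \tag{3}$$

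We first allow arbitrary gains and random prices. Put

$$\bar y=\frac{\mathbb E\sum_kR_k}{\sum_i\lambda_i},\qquad \phi(y)=-\log(1-y)-y .$$

Coordinated MBSs can bring $\bar y$ arbitrarily close to 1 when the margins are large.

**Theorem 4.2.** *Suppose there are numbers $a_k>0$ such that each user $i$ satisfies $a_k\le\theta_{k,i}\le e^La_k$ for at least $d$ values of $k$. Let $\boldsymbol\mu$ be a random uniform price vector with positive loads. Assume that no MBS can increase its expected revenue by adding a positive constant to its price. Then*

$$\phi\big((1-\epsilon)\bar y\big)\le\frac{L+\log(1/\epsilon)}{d}\,\bar y\qquad\text{for all }0<\epsilon<1. \tag{4}$$

*In particular, $\bar y\le8(L+1)/d$.*

*Proof:* Assume $\bar y>0$. We average (3) over a log-uniform surcharge, a device familiar from item pricing [14]. Take expectations and integrate against $dt/t$ over $[\epsilon\bar ya_k,\ \bar ye^La_k]$.

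For a user with $\theta_{k,i}\in[a_k,e^La_k]$, the variable $s=t/\theta_{k,i}$ covers $[\epsilon\bar y,\bar y]$. Also $f(z_i+s)=f(1-y_i+s)$. Summing over $k$ gives

$$\Big(L+\log\frac1\epsilon\Big)\,\bar y\sum_i\lambda_i\ \ge\ d\sum_i\lambda_i\int_{\epsilon\bar y}^{\bar y}\mathbb E f(1-y_i+s)\,ds .$$

Since $f$ is convex, Jensen's inequality bounds the right side below by

$$d\sum_i\lambda_i\int_{\epsilon\bar y}^{\bar y}f(1-\bar y+s)\,ds=d\,\phi\big((1-\epsilon)\bar y\big)\sum_i\lambda_i .$$

This proves (4). For the last claim, take $\epsilon=1/2$ and use $\phi(y)\ge y^2/2$. ∎

The hypothesis holds in every pure, mixed or correlated equilibrium that respects the margins almost surely. If $d\to\infty$ and $L/d\to\eta\in(0,\infty)$, then (4) gives $\limsup\bar y\le y^*(\eta)$, the positive root of $\phi(y)=\eta y$. This limit is exact.

**Proposition 4.1.** *For every $\eta>0$ and $0<y<y^*(\eta)$, there are networks with $d=M\to\infty$ and $L=\eta M$ that have pure uniform-price SEs with $\bar y\to y$.*

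*Proof:* See Part B of the Appendix. ∎

Theorem 4.2 would still allow every user to transmit at a low rate. In the plane, much more is true. We state the result for a class of prices that includes approximate equilibria, which Section V will need.

**Definition 4.1.** Let $A\ge1$. A uniform price vector with positive loads is *$A$-stable* if every MBS $k$ satisfies $tI_k(t)\le AR_k$ for all $t\ge\mu_k$, and also for all $0<t<\mu_k$ with $I_k(t)\le Q_k$.

Every uniform-price SE is 1-stable.

**Lemma 4.1.** *Let $\boldsymbol\mu$ be $A$-stable. Let $\mathcal S\subseteq\mathcal N_k$ consist of users with $y_i\ge y>0$ whose choke prices $\theta_{k,i}$ lie within a factor $\kappa$ of one another. Then*

$$R_k\ge\frac{y}{4A\kappa}\sum_{i\in\mathcal S}\lambda_iy_i .$$

*Proof:* In (3), take $t=\frac y2\min_{i\in\mathcal S}\theta_{k,i}$. For $i\in\mathcal S$, we have $y/(2\kappa)\le t/\theta_{k,i}\le y/2$. Since $f(z)\ge1-z$, it follows that $f(z_i+t/\theta_{k,i})\ge y_i/2$. ∎

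**Theorem 4.3.** *There are constants $C$ and $\rho_0$, depending only on $K$, $\alpha$ and $A$, with the following property. In every planar network with $\rho\ge\rho_0$, under every $A$-stable uniform price vector:*

1. *every disc of radius $\rho$ contains at most $C$ active users;*
2. *every user has $\gamma_i\le C/\rho^2$;*
3. *at most $CM/\rho^2$ users are active, and $W\le CM/\rho^4$.*

*In particular, if every MBS hears every user, at most $C$ users are active and $W\le C/M$.*

*Proof:* See Part C of the Appendix. ∎

*Remark:* The proof compares two options of an MBS next to an active user. Because it does not wish to lower its price, its revenue is at most a constant times what its best single user could yield. Because it does not wish to raise its price, no ring around it can contain many comparable users. A large set of points, however, always has a crowded ring around one of its members.

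The orders in Theorem 4.3 cannot be improved.

**Proposition 4.2.** *For each $\alpha>2$, there is a $K$ such that the following holds for all large $\rho$ and all integers $\ell\ge\rho/2$. Some planar network with $M=N=\ell^2$ has a uniform-price SE with at least $cM/\rho^2$ active users, each of SINR at least $c/\rho^2$.*

*Proof:* See Part D of the Appendix. ∎

### C. Non-Uniform Pricing vs. Uniform Pricing

Let $W^*$ be the largest sum-rate that respects all the margins.

**Corollary 4.1.** *In a planar network with $N\ge M/K$ and $\rho$ sufficiently large:*

1. *$W^*\ge cM$;*
2. *a regular non-uniform SE has $\gamma_i=1/(d_i-1)$ for all $i$, and $W=\Theta(M/\rho^2)$;*
3. *every uniform-price SE has $W\le CM/\rho^4$.*

*Proof:* By (P1) and (P2), $N=\Theta(M)$ and $d_i=\Theta(\rho^2)$. Since $\alpha>2$, we have $I_k\le C\max_i\gamma_i$. Hence a small constant SINR is feasible for all users at once. For large $\rho$, so is the unconstrained maximizer $\gamma_i=1/(d_i-1)$ of Problem 4.1. The last claim is Theorem 4.3. ∎

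The collapse comes from the revenue motive, and a rule on utilization removes it. Suppose that a uniform price vector respects the margins and has $I_k\ge uQ_k$ whenever $\mu_k>0$, where $0<u\le1$. As in [15], the prices are Lagrange multipliers for sum-rate maximization, with $Q_k$ replaced by $I_k$ wherever $\mu_k>0$. Scaling an optimal power vector by $u$ is feasible for that problem, so concavity gives $W\ge uW^*$. The case $u=1$ describes the rest points of the bargaining algorithm of [1], run at every MBS. Under the hypotheses of Corollary 4.1, these rest points are efficient but are not equilibria.

## V. Densely Deployed Scenario

In this section, every MBS hears every user.

### A. Non-Uniform Pricing

**Proposition 5.1.** *Let $M\ge2$, and suppose that (1) has a unique solution for all positive loads. Then every non-uniform SE has $\gamma_i\le1/(M-1)$ for all $i$.*

*Proof:* Put $\pi_j=\sum_k\mu_{k,j}g_{k,j}$ and $T_j(\boldsymbol p)=\sigma^2+\sum_lh_{j,l}p_l$. Condition (1) says that $\pi_j\ge\lambda_jh_{j,j}/T_j(\boldsymbol p)$, with equality for active users.

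Let $i$ be active, and obtain $\boldsymbol p'$ by lowering $p_i$ by a small $\epsilon$. Any MBS $k$ can induce $\boldsymbol p'$ by raising its prices so that each $\pi_j$ becomes

$$\pi_j'=\max\{\pi_j,\ \lambda_jh_{j,j}/T_j(\boldsymbol p')\}.$$

This respects its margin. Its revenue changes by at least

$$(\pi_i'-\pi_i)(p_i-\epsilon)-\epsilon\mu_{k,i}g_{k,i},\qquad\text{where }\ \pi_i'-\pi_i=\frac{\epsilon\pi_ih_{i,i}}{T_i(\boldsymbol p')} .$$

The change cannot be positive. Letting $\epsilon\to0$ gives $\mu_{k,i}g_{k,i}\ge\pi_i\gamma_i/(1+\gamma_i)$. Summing over $k$ gives $M\gamma_i/(1+\gamma_i)\le1$. ∎

### B. Uniform Pricing

Here we need neither weak interference nor uniqueness in (1).

**Theorem 5.1.** *Consider a planar network in which every MBS hears every user and $h_{i,j}\le Kh_{i,i}w(r(i,j))$ for $i\ne j$. If $M$ is sufficiently large in terms of $K$ and $\alpha$, then under any selection rule, every uniform-price SE has at most $C$ active users and $W\le C/M$.*

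*Proof:* Bars denote quantities in the sparse scenario at the same prices. Put $B_{i,j}=h_{i,j}/h_{i,i}$. Every solution of (1) satisfies

$$p_i\le\bar p_i\le p_i+\sum_{j\ne i}B_{i,j}p_j. \tag{5}$$

One of $r(k,i)$ and $r(i,j)$ is at least $r(k,j)/2$. Therefore

$$w(r(k,i))\,w(r(i,j))\le2^\alpha w(r(k,j))\big[w(r(k,i))+w(r(i,j))\big].$$

Summing over $i$, using (P1) and $\alpha>2$, gives $\sum_{i\ne j}g_{k,i}B_{i,j}\le Cg_{k,j}$. Now multiply (5) by $g_{k,i}$ and sum over $i$. At all prices with positive loads,

$$I_k\le\bar I_k\le\beta I_k,$$

where $\beta\ge1$ depends only on $K$ and $\alpha$.

We claim that an SE $\boldsymbol\mu$ is $\beta^2$-stable in the sparse scenario. If $t>0$ and $\bar I_k(t)\le Q_k$, then $t$ is a feasible deviation in the dense game, so

$$t\bar I_k(t)\le\beta tI_k(t)\le\beta R_k\le\beta\bar R_k. \tag{6}$$

If instead $t\ge\mu_k$ and $\bar I_k(t)>Q_k$, continuity gives $t'>t$ with $\bar I_k(t')=Q_k$. Moreover, $\bar I_k(t)\le\bar I_k(\mu_k)\le\beta Q_k$. Applying (6) to $t'$ yields

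$$t\bar I_k(t)\le\beta t'\bar I_k(t')\le\beta^2\bar R_k .$$

This proves the claim. Since $M=\Theta(\rho^2)$, Theorem 4.3 applies. Finally, (5) gives $\gamma_i\le\bar\gamma_i$ for every user. ∎

## VI. Numerical Results

The following examples evaluate the formulas above. The constants in Theorem 4.3 have not been optimized, and that theorem makes no claim about small networks.

### A. Example 1: The SINR Bound under Non-Uniform Pricing

For a user heard by 2, 3, 7 or 19 MBSs, Theorem 4.1 limits the SINR to $0$, $-3.0$, $-7.8$ or $-12.6$ dB. The corresponding rates are $1$, $0.585$, $0.222$ and $0.078$ bit/s/Hz.

### B. Example 2: Two Macrocells

Consider the sparse scenario with $M=N=2$, $\lambda_i=h_{i,i}=\sigma^2=1$ and $Q_k=100$. Let $g_{1,1}=g_{2,2}=1$ and $g_{1,2}=g_{2,1}=0.01$. A regular non-uniform SE gives both users 0 dB.

Under uniform pricing, take $\mu_1=\mu_2=0.02/1.01^3$. Each MBS earns $0.980$. This is the maximum of its revenue over the range in which both users are active, where that revenue is concave. Silencing its nearby user would earn at most $(1-\sqrt{\mu_1})^2\approx0.741$. These prices are therefore an SE, and they give both users 17.0 dB.

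Thus path loss can protect uniform pricing in a small network. Corollary 4.1 shows that this protection is lost when many MBSs hear each user.

## VII. Conclusion

This paper has studied interference pricing by several independent MBSs. In sparse deployments, non-uniform pricing limits each user's SINR according to the number of MBSs that hear it. In planar networks with a large hearing radius, uniform pricing does worse: every pure equilibrium leaves only a bounded number of users transmitting in each hearing disc. When every MBS hears every user, this conclusion survives power-law interference between femtocells. For mixed equilibria, we have proved only the revenue bound of Theorem 4.2. The results suggest that a multi-cell design should coordinate the prices or tie the right to charge to actual use of the margin.

## Appendix

### A. Proof of Theorem 4.1

Let $o_{k,i}=z_i-\mu_{k,i}/\theta_{k,i}$ be the load placed on user $i$ by the MBSs other than $k$. MBS $k$ can induce any finite $\gamma_i\in[0,f(o_{k,i})]$, where $f(0)=\infty$. It then earns

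$$\lambda_i\Big(\frac{\gamma_i}{1+\gamma_i}-o_{k,i}\gamma_i\Big)$$

from that user. This expression is negative for $\gamma_i>f(o_{k,i})$, where $\gamma_i=0$ is better and uses no margin. The upper limit on $\gamma_i$ can therefore be dropped.

Problem 3.2 is thus a concave program with linear constraints. A feasible point solves it if and only if there is $\nu_k\ge0$ with $\nu_k(Q_k-I_k)=0$ and

$$(1+\gamma_i)^{-2}\le o_{k,i}+\nu_k/\theta_{k,i}\quad(i\in\mathcal N_k),\qquad\text{with equality if }\gamma_i>0. \tag{7}$$

Put $v_i=\sum_k\nu_k/\theta_{k,i}$, summed over the MBSs that hear $i$. If $z_i\le1$, then $z_i=1/(1+\gamma_i)$, and summing (7) over these MBSs gives

$$d_iz_i^2-(d_i-1)z_i\le v_i,\qquad\text{with equality if }\gamma_i>0. \tag{8}$$

For an active user, $v_i\ge0$ forces $z_i\ge(d_i-1)/d_i$. This is the SINR bound.

The left side of (8) is the derivative of the bracket in Problem 4.1 with respect to $\gamma_i$. That bracket is strictly concave on $[0,1/(d_i-1)]$ and decreasing beyond it; for $d_i=1$, it is strictly concave throughout. The feasible set is compact and is preserved by lowering coordinates, so Problem 4.1 has a unique solution. In a regular SE, (8) and complementary slackness are its Karush–Kuhn–Tucker conditions, at a point in the region of concavity. The SINR vector is therefore that solution.

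Conversely, take the solution and its multipliers $\nu_k$, and put $z_i=1/(1+\gamma_i)$. Set

$$\mu_{k,i}=\begin{cases}\nu_k+\theta_{k,i}z_i(1-z_i),&\gamma_i>0,\\ \nu_k/v_i,&\gamma_i=0.\end{cases}$$

In the second case, $v_i\ge1$ by (8). These prices produce the loads $z_i$ and satisfy (7), so they form a regular SE. ∎

### B. Proof of Proposition 4.1

Index the MBSs by $k\in\mathbb Z_M$. Give each of them $M$ *home users* $(k,j)$, $1\le j\le M$, with unit weights. Put

$$b=\sqrt M,\qquad \Delta=\frac{\eta M-b}{M(M-1)},$$

so that $M\Delta\to\eta$. Choose the gains so that

$$\theta_{k,(k,j)}=1,\qquad \theta_{k,(k+r,j)}=e^{\,b+\Delta((r-1)M+j)}\quad(1\le r<M).$$

All choke prices lie in $[1,e^{\eta M}]$. The choke prices of the other users at a given MBS are $e^{b+n\Delta}$, for $1\le n\le M(M-1)$.

Set every $\mu_k=1-y$. The load of user $(k,j)$ is $1-y+o_j$, where

$$o_j\le\frac{e^{-b}}{1-e^{-M\Delta}}\to0 .$$

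Hence $\bar y\to y$, and by symmetry each MBS earns $My(1-o(1))$. Let $Q_k$ equal the resulting interference, so that lowering a price is infeasible.

Suppose that an MBS raises its price to $t$. An active home user pays $t/(t+o_j)-t$, whose derivative is at most $-1/2$ for large $M$. Every other user has load at least $1-y$ from its own home MBS. The revenue from these users therefore grows with $t$ at rate at most

$$f(1-y)\sum_{n\ge1}e^{-b-n\Delta}=o(1).$$

So the total revenue decreases as long as some home user is active.

Once all home users are silent, the revenue is at most

$$\sum_n\psi(\log t-b-n\Delta),\qquad\text{where }\ \psi(u)=e^uf(1-y+e^u).$$

The function $\psi$ is unimodal, is at most 1, and has integral $\phi(y)$. The sum is therefore at most

$$\frac{\phi(y)}\Delta+1=\frac{M\phi(y)}{\eta}\,(1+o(1)).$$

Since $\phi(y)<\eta y$, no deviation is profitable for large $M$. ∎

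### C. Proof of Theorem 4.3

By (P1), a disc of radius $r$ contains at most $C(1+r)^2$ users and MBSs. Since $\alpha>2$, every MBS $k$ satisfies

$$\sum_{i:\ r(k,i)\ge r}w(r(k,i))\le C(1+r)^{2-\alpha}\qquad(r\ge0). \tag{9}$$

By (P3) and (P4), $1/\theta_{k,i}$ is within a constant factor of $w(r(k,i))$ for $i\in\mathcal N_k$. Lemma 4.1, applied to a single user, gives

$$R_k\ge c\,y_i^2\qquad(i\in\mathcal N_k). \tag{10}$$

Throughout, $\rho$ exceeds a sufficiently large constant.

**Step 1: All SINRs are small and all margins are slack.**

By (P1) and (P2), there is a constant $\epsilon>0$ such that each user has at least $\rho^2/(2K)$ MBSs at distances in $[\epsilon\rho,\rho]$.

Choose a disc $\mathcal D$ of radius $\rho$ that maximizes $P=\sum_{i\in\mathcal D}y_i$. If $P=0$, the theorem is trivial. Otherwise, let $n\le C\rho^2$ be the number of users in $\mathcal D$, and put $y=P/(2n)$. The users of $\mathcal D$ with $y_i\ge y$ contribute at least $P/2$ to $P$.

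For each MBS $k$ within $2\rho$ of the center of $\mathcal D$, apply Lemma 4.1 to those of these users whose distance from $k$ lies in $[\epsilon\rho,\rho]$. Their choke prices are within a constant factor of one another. Each such user is counted for at least $\rho^2/(2K)$ MBSs, so these MBSs together earn at least

$$c\rho^2yP\ge cP^2 .$$

They are paid only by users within $3\rho$ of the center. That disc is covered by a bounded number of discs of radius $\rho$, so these users pay at most $CP$ in total. Hence $P\le C$.

Now fix any user $i$. By (10), the MBSs that hear it together earn at least $c\rho^2y_i^2$. They are paid only by users within $2\rho$ of $i$, who pay at most $CP\le C$. Thus $y_i\le C/\rho$. Together with (9), this gives

$$z_i\ge\tfrac12,\qquad \gamma_i\le2y_i,\qquad I_k\le\frac C\rho\le\frac1{2K}\qquad\text{for all }i,k. \tag{11}$$

**Step 2: An MBS next to an active user earns little.**

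Let $x$ be active. By (P2), some MBS $k=k(x)$ lies within distance 1 of $x$. Since $z_x<1$, we have $\mu_k<\theta_{k,x}\le C$. By (10), $\mu_k>0$.

Let this MBS lower its price by $\delta\mu_k$, where $\delta\in(0,1/2]$ is a small constant. The load of each user falls by at most $C\delta$, so all loads stay at least $1/4$. The function $f$ is 16-Lipschitz on $[1/4,\infty)$. By (2) and (9), the interference at $k$ therefore rises by at most $C\delta$. Fix $\delta$ so that this rise is at most $1/(2K)$. By (11) and (P4), the new price respects the margin.

After the change, user $x$ has SINR at least $\delta\mu_k/\theta_{k,x}$. The new revenue is thus at least

$$\frac{\mu_k}2\cdot\frac{\lambda_x\delta\mu_k}{\theta_{k,x}^2}\ge c\mu_k^2 .$$

Stability gives $c\mu_k^2\le A\mu_kI_k$, so $\mu_k\le CI_k$. Using (11) again,

$$R_k=\mu_kI_k\le CI_k^2\le C\Big(\sum_{i\in\mathcal N_k}w(r(k,i))\,y_i\Big)^2. \tag{12}$$

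Put $Y_x=\max_{i\in\mathcal N_{k(x)}}y_i>0$. By (9) and (12),

$$R_{k(x)}\le CY_x^2. \tag{13}$$

**Step 3: Every active user is close to a user of nearly maximal SINR.**

With $k=k(x)$, inequalities (10) and (12) give a constant $c_1>0$ such that

$$\sum_{i\in\mathcal N_k}w(r(k,i))\,y_i\ge c_1Y_x .$$

By (9), there is a constant $r_1$ such that the users farther than $r_1$ from $k$ contribute at most $c_1Y_x/2$ to this sum. Only a bounded number of users remain. One of them, denoted $x'$, therefore satisfies

$$r(x,x')\le r_1+1,\qquad y_{x'}\ge cY_x. \tag{14}$$

By (P1), the map $x\mapsto x'$ is at most $C$-to-one.

**Step 4: Counting the active users.**

Put $r_2=r_1+2$, and assume $\rho\ge2r_2$. Let $\mathcal X$ be the set of active users in a disc of radius $\rho/4$, and suppose that it is nonempty. For $x,v\in\mathcal X$,

$$\big|r(k(x),v')-r(x,v)\big|\le r_2. \tag{15}$$

In particular, $r(k(x),v')\le\rho/2+r_2\le\rho$, so $k(x)$ hears $v'$. Hence $Y_x\ge y_{v'}\ge cY_v$ for all $x,v\in\mathcal X$. Put $Y=\max_{x\in\mathcal X}Y_x$. With (14), we obtain

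$$y_{v'}\ge cY\qquad\text{for all }v\in\mathcal X. \tag{16}$$

Let $x_1,x_2\in\mathcal X$ realize the diameter $D$ of $\mathcal X$. If $D\le4r_2$, then $|\mathcal X|\le C$ by (P1).

Otherwise, the triangle inequality shows that each $v\in\mathcal X$ is at a distance in $[D/2,D]$ from $x_1$ or from $x_2$. For one of the two, say $x_1$, this holds for at least half of $\mathcal X$. By (15), the corresponding users $v'$ are at distances in $[D/4,5D/4]$ from $k(x_1)$. Their choke prices at this MBS are thus within a constant factor of one another, and at least $c|\mathcal X|$ of these users are distinct.

Lemma 4.1, (16) and (13) now give

$$c\,|\mathcal X|\,Y^2\le R_{k(x_1)}\le CY^2 .$$

So $|\mathcal X|\le C$ in this case too. A disc of radius $\rho$ is covered by a bounded number of discs of radius $\rho/4$, which proves claim 1.

**Step 5: SINR and sum-rate.**

Let $x$ maximize $y_x$ over the network. By (10), the MBSs that hear $x$ together earn at least $c\rho^2y_x^2$. By claim 1, at most $C$ users pay them, each paying at most $Ky_x$. Hence $y_x\le C/\rho^2$, and (11) gives claim 2.

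Each active user is heard by at least $\rho^2/K$ MBSs, and each MBS hears at most $C$ active users. So at most $CM/\rho^2$ users are active. Together with $\log(1+\gamma_i)\le\gamma_i$, this proves claim 3. The final statement follows from $M=\Theta(\rho^2)$. ∎

### D. Proof of Proposition 4.2

The constants in this proof depend only on $\alpha$. Place one MBS and one user at each point of $\{1,\dots,\ell\}^2$. Take $\lambda_i=\sigma^2=Q_k=1$. Let $g_{k,i}=w(r(k,i))$ within distance $\rho$, and zero beyond it. Since $\ell\ge\rho/2$, (P2) holds and $d_i=\Theta(\rho^2)$.

Choose a maximal set of users with pairwise distances greater than $2\rho$, and call them *strong*. There are at least $cM/\rho^2$ of them, and each MBS hears at most one. Give the strong users $h_{i,i}=H$, for a constant $H\ge1$ chosen below, and give all other users $h_{i,i}=1$. Set

$$\mu_k=\begin{cases}\theta_{k,x}\,(d_x-1)/d_x^2,&\text{if }k\text{ hears the strong user }x,\\ H(1+\rho)^\alpha,&\text{if }k\text{ hears no strong user.}\end{cases}$$

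Consider a user $i$ that is not strong. At most $C$ strong users lie within $2\rho$ of it. For a small constant $\epsilon>0$, at least $c\rho^2$ of the MBSs that hear $i$ are therefore farther than $\epsilon\rho$ from every strong user. Each of these MBSs contributes at least

$$\frac{\mu_k}{(1+\rho)^\alpha}\ge\frac{cH\epsilon^\alpha}{\rho^2}$$

to $z_i$. Choose $H$ so large that $z_i\ge1$ even after the contribution of any one MBS is removed. Then user $i$ stays silent under every unilateral deviation.

An MBS that hears no strong user consequently earns zero at any price. An MBS that hears the strong user $x$ chooses its load $s$ to maximize $sf(o+s)$, where $o=(d_x-1)^2/d_x^2$. The maximum occurs at $o+s=\sqrt o$, that is, at $s=(d_x-1)/d_x^2$. This is the prescribed price.

Each strong user has SINR $1/(d_x-1)\ge c/\rho^2$, and every $I_k\le1$. The prices therefore form an SE. Taking $K\ge H$ large enough gives (P1)–(P4). ∎
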